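# How accurately can a sample locate the expectation of the empirical minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of the empirical minimizer over a bounded Bernstein class is likely to fall in a deterministic window. Bartlett, Mendelson and Philips showed that coordinate projections do not reveal where this window lies. We study the same problem for estimators that know the class. Let $\beta\le1$ be the Bernstein exponent, $r$ a bound on the localized complexity, and $\varepsilon\le r$ the tolerance that defines the window, assumed to exceed a concentration threshold. Put $k=n\varepsilon/r$. First, for procedures that must work on all finite classes with a given finite range, knowing the class is worth no more than an ordering of its coordinate projection. Second, such an ordering suffices to locate the window up to a constant factor and an additive error $O(k^{-1/(2-\beta)})$. Third, no estimator improves on this error when $\varepsilon/r$ is below a small constant and $r\ge k^{-\beta/(2-\beta)}$; the last condition is automatic for $\beta=1$. Finally, if $\beta=1$, $\varepsilon$ is known, and the observed functions are excess losses for a $\{0,1\}$-valued loss, the additive error drops to $O(1/n)$.

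**Mathematics Subject Classification.** 62C20, 62G08, 68Q32.

**Keywords and phrases.** Empirical minimization; data-dependent estimates; minimax lower bounds; coordinate projections.

## 1. Introduction

Let $F$ be a class of functions on a probability space $(\Omega,\mu)$, let $X_1,\dots,X_n$ be an independent sample from $\mu$, and write $\mathbb E_mf=m^{-1}\sum_{i\le m}f(X_i)$. An empirical minimizer $\hat f$ minimizes $\mathbb E_nf$ over $F$. In learning problems $F$ is an excess loss class, and the expectation $\mathbb E\hat f$, taken conditionally on the sample, is the excess risk. We ask how much the sample says about this number.

For bounded classes satisfying a Bernstein condition $\mathbb Ef^2\le B(\mathbb Ef)^\beta$, Bartlett and Mendelson [3] gave two descriptions of $\mathbb E\hat f$. Both use the function
$$\xi'_n(s)=\mathbb E\sup\{\mathbb Ef-\mathbb E_nf:\ f\in\operatorname{star}(F,0),\ \mathbb Ef=s\},$$
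where $\operatorname{star}(F,0)=\{\alpha f:f\in F,\ 0\le\alpha\le1\}$. The first is an upper bound by the fixed point $r_n'^*=\inf\{s>0:\xi'_n(s)\le s/4\}$. The second is two-sided and can be much sharper. It places $\mathbb E\hat f$ near the maximizer $s_n^*$ of $\xi'_n(s)-s$, in the *window* $[r_{\varepsilon,-},r_{\varepsilon,+}]$ spanned by the points at which the maximum is attained up to a tolerance $\varepsilon$. As observed in [4], an empirical version of the second description could improve model selection methods.

Bartlett, Mendelson and Philips [5] gave a data-dependent upper bound on the fixed point, and found an obstruction to estimating $s_n^*$. They constructed two classes with the same coordinate projections
$$P_\tau F=\{(f(x_1),\dots,f(x_n)):f\in F\},\qquad\tau=(x_1,\dots,x_n),$$
for which $s_n^*$ is of order $1/n$ and of order $1$, respectively. This defeats any procedure that sees only the set $P_\tau F$. It leaves open what can be done by a procedure that knows $F$.

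We say that an estimator $\hat s$ *locates the window with factor $K$ and error $\Delta$* if
$$\frac{r_{\varepsilon,-}}K-\Delta\le\hat s\le Kr_{\varepsilon,+}+\Delta.\tag{1.1}$$
When the two ends of the window are comparable, (1.1) is a two-sided estimate of $\mathbb E\hat f$. When they are not, $\hat s$ need not be an upper confidence bound. As in [5], the values of the functions in $F$ are observed. For an excess loss class, this includes the loss of the reference predictor.

Our first result identifies the information that coordinate projections lack. List the functions of $F$ in any fixed order, and record the order in which the vectors of $P_\tau F$ first appear. In Section 3 we show that, for guarantees required of all finite classes with a given finite range, this *ordered projection* is as good as full knowledge of the class.

The second result is that the ordering removes the obstruction of [5]. Let $r$ bound both $r_n'^*$ and the height of the peak of $\xi'_n(s)-s$, and put
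$$k=n\varepsilon/r.$$
In Section 4 we give one estimator, not depending on $r$ or $\varepsilon$, that satisfies (1.1) with $\Delta=O(k^{-1/(2-\beta)})$. This holds for every $\varepsilon$ between a multiple of $\sqrt{r^\beta\log n/n}$ and $r$.

Our main result, proved in Section 5, is the matching lower bound for all estimators. It requires $\varepsilon\le cr$ and, when $\beta<1$, also $r\ge k^{-\beta/(2-\beta)}$. In this range, the error obtainable from the whole sample is that of estimating the mean of a single function from $k$ observations. For $\beta=1$ and the smallest tolerance, the optimal error is of order
$$\sqrt{\frac r{n\log n}}.$$
In particular, for a known finite class, one cannot reliably decide whether $\mathbb E\hat f$ is $O(1/n)$ or of order $1/\sqrt{n\log n}$. This remains so although, in each case, the answer holds with high probability for all approximate minimizers.

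The construction uses points at which some functions are positive and others negative. Excess losses for a $\{0,1\}$-valued loss have no such points. In Section 6 we show that for these classes, with $\beta=1$ and a known tolerance, the error is $O(1/n)$ with a factor $K=O(B)$.

Several other limits on risk estimation are known. Lower bounds for cross-validation appear in [11,15,16], and [6] compares it with the hold-out estimate. Bartlett and Long [2] treat bounds that depend on the learned predictor, and Luo and Barber [14] treat tests that use the learning algorithm as a black box. Closest to our lower bound is the work of Gastpar, Nachum, Shafer and Weinberger [9,10], who show that no estimator recovers the risk of certain interpolating rules. In their parity example, a bounded number of additional observations removes the difficulty. Here the order of the risk is unaffected by tie-breaking, by approximate minimization, and by deleting a number of observations of order $k$. The lower bound quantifies how much this stability helps.

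## 2. Definitions and preliminary results

### 2.1. Assumptions and the window

Throughout, $n\ge3$ and $F=(f_1,f_2,\dots)$ is a finite or countable list of measurable functions with values in $[-1,1]$. We assume that $0\in F$, that empirical minima are attained, and that $F$ is a $(\beta,B)$-Bernstein class:
$$\mathbb Ef\ge0\quad\text{and}\quad\mathbb Ef^2\le B(\mathbb Ef)^\beta\qquad(f\in F),$$
where $0<\beta\le1$ and $B\ge1$. We set $\xi'_n(s)=0$ if its index set is empty. By rescaling, $\xi'_n(s)/s$ is non-increasing [5, Lem. 2.3].

For $s\ge1/n$, define
$$F_s=\{f\in\operatorname{star}(F,0):\max\{\mathbb Ef,1/n\}=s\},\qquad\psi_n(s)=\mathbb E\sup_{f\in F_s}(-\mathbb E_nf),$$
with $\psi_n(s)=-\infty$ if $F_s$ is empty. Put $h_n=\sup_s\psi_n(s)\in[0,1]$. The ends $r_{\varepsilon,-}$ and $r_{\varepsilon,+}$ of the window are the infimum and the supremum of
$$\{s\ge1/n:\psi_n(s)\ge h_n-\varepsilon\}.$$
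On nonempty shells with $s>1/n$ we have $\psi_n(s)=\xi'_n(s)-s$. Thus this is the window of [3,5], except that the shells below $1/n$ have been merged. Merging them replaces the side condition on small expectations in [5, Thm. 2.6(2)].

Let $\bar r_n=\max\{h_n,r_n'^*\}$, which is at most $1$. Given $x\ge1$, call a pair $(r,\varepsilon)$ *admissible* if $\bar r_n\le r$ and
$$C_0\sqrt{\frac{Br^\beta(x+\log n)}n}\le\varepsilon\le r\le1,\tag{2.1}$$
where $C_0\ge600$ is a sufficiently large absolute constant. For $\beta=1$, the lower limit has the same form as the tolerance in [5, Thm. 2.6]. We always write $k=n\varepsilon/r$. Condition (2.1) implies
$$n\varepsilon\ge C_0^2,\qquad C_0\sqrt{nx}\le k\le n.\tag{2.2}$$

### 2.2. Minimizers on smaller samples

The next lemma follows the argument of [3]. The additional point is that the window for sample size $n$ also serves slightly smaller samples.

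**Lemma 2.1.** *Let $(r,\varepsilon)$ be admissible. With probability at least $1-e^{-x}$, the following hold for every integer $m\in[n-k/100,n]$.*

1. *$|\max_{f\in F}(-\mathbb E_mf)-h_n|\le\varepsilon/4$.*
2. *Every $f\in F$ with $\mathbb E_mf\le\min_{g\in F}\mathbb E_mg+\varepsilon/2$ satisfies*
$$r_{\varepsilon,-}-1/n\le\mathbb Ef\le r_{\varepsilon,+}+1/n.$$

*Proof.* Let $G$ consist of $1/n$ and those numbers $2r(1-1/n)^i$, $i\ge0$, that exceed $1/n$. For every $s\in[1/n,2r]$ there is $s'\in G$ with $(1-1/n)s\le s'\le s$. Multiplication by $s'/s$ maps $F_s$ into $F_{s'}$ and moves each function by at most $1/n$ in the supremum norm.

For $s\in G$ with $F_s\neq\emptyset$, let $Z_{m,s}=\sup_{f\in F_s}(\mathbb Ef-\mathbb E_mf)$. Jensen's inequality gives
$$0\le\mathbb EZ_{n,s}\le\mathbb EZ_{m,s}\le\frac nm\mathbb EZ_{n,s}.$$
Since $\mathbb EZ_{n,s}\le h_n+s\le3r$, the two expectations differ by at most $\varepsilon/33$.

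There are at most $n^3$ pairs $(m,s)$. Apply Theorem A.1 with $\sigma^2=B(2r)^\beta$ and $t=x+\log(2n^3)$. If $C_0$ is large, then with probability at least $1-e^{-x}$ all pairs satisfy $|Z_{m,s}-\mathbb EZ_{m,s}|\le\varepsilon/20$. Also, $Z_{m,s}-s$ is within $1/n$ of $\sup_{F_s}(-\mathbb E_mf)$. Hence, on this event,
$$\Big|\sup_{f\in F_s}(-\mathbb E_mf)-\psi_n(s)\Big|\le\varepsilon/8.\tag{2.3}$$

For $s>r$ we have $\psi_n(s)\le-3s/4$. It follows that $h_n\le\max_G\psi_n+1/n$. It also follows, by rescaling to $F_{2r}$ and using (2.3), that any $f$ with $\mathbb Ef>2r$ has $\mathbb E_mf>r$. Such a function is not within $\varepsilon/2$ of the minimum, since $0\in F$.

For every other $f$, take $s=\max\{\mathbb Ef,1/n\}$. Then
$$-\mathbb E_mf\le\psi_n(s')+\varepsilon/8+1/n,\qquad|\mathbb Ef-s'|\le1/n.\tag{2.4}$$
The minimum of $\mathbb E_m$ is the same over $F$ and over its star hull, so (2.3) and (2.4) give (1). For $f$ as in (2), we then have $-\mathbb E_mf\ge h_n-3\varepsilon/4$. By (2.4), $\psi_n(s')\ge h_n-\varepsilon$, which proves (2). □

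## 3. What knowledge of the class adds

The *ordered projection* of $F$ on $\tau$ is obtained from the list $f_1|_\tau,f_2|_\tau,\dots$ by deleting every vector that has already appeared. It records neither the indices of the functions nor the multiplicities of the vectors.

At the other extreme is a procedure that knows $F$ and sees the sample points. If such a procedure works for all finite classes, it can be applied to the coordinate functions on $[-1,1]^M$, with $0$ adjoined, and to the image of $\mu$ under $y\mapsto(f_1(y),\dots,f_M(y))$. The result is a procedure with the same guarantee whose input is the table $(f_j(X_i))_{i\le n,\,j\le M}$. It therefore suffices to compare tables with ordered projections.

Our tool is random duplication. Let $(v_t)_{t\in\mathcal T}$ be a finite family with positive integer weights $\lambda_t$. Draw independent $\nu_t$, uniform on $\{1,\dots,\lambda_t\}$, take $\nu_t$ copies of each $v_t$, and arrange all copies in uniformly random order. Call the result the *random list* of the family. As in differential privacy [8], noise in a count conceals a small shift.

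**Lemma 3.1.** *Let $\mathcal T'\subset\mathcal T$. Suppose that for every $t\notin\mathcal T'$ there is $t'\in\mathcal T'$ with $v_{t'}=v_t$ and $\lambda_t\le\eta\lambda_{t'}$. Then the random lists indexed by $\mathcal T$ and $\mathcal T'$ are within $\eta|\mathcal T|$ in total variation.*

*Proof.* Given the number of occurrences of each value, the list is a uniform arrangement, so it suffices to compare these counts. Remove the indices outside $\mathcal T'$ one at a time. When removing $t$, condition on all multiplicities except $\nu_{t'}$. Only the count of $v_t$ changes. It is uniform on an interval of $\lambda_{t'}$ integers and is shifted by $\nu_t\le\lambda_t$. Each removal thus costs at most $\eta$. □

We combine this with Ramsey's theorem. The use of that theorem to make a procedure depend only on relative order is classical [18]; see [1] for an application to learning.

**Theorem 3.2.** *Fix $n$, a finite set of values $V$ and a finite set of outputs. Let $\Phi$ be a randomized procedure defined on all $V$-valued tables with $n$ rows and finitely many columns. There is a randomized procedure $\Phi'$, using only the ordered projection, with the following property.*

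*For every finite list $F$ of $V$-valued functions and every $\eta>0$, there is a random finite list $\tilde F$ of the same functions, with repetitions, such that for every sample $\tau$ the laws of $\Phi(\tilde F,\tau)$ and $\Phi'(F,\tau)$ are within $\eta$ in total variation.*

*Proof.* Let $v=(v_1,\dots,v_p)$ be a list of distinct vectors in $V^n$, and let $l_1>\dots>l_p$ be positive integers. Denote by $\pi(v,l)$ the law of the output of $\Phi$ on the random list in which $v_i$ has weight $l_i!$.

There are finitely many $v$, and the set of output laws is compact. Theorem A.2 therefore gives infinite sets $\Lambda_1\supset\Lambda_2\supset\cdots$ of positive integers such that, for each $v$, the set $\{\pi(v,l):l\subset\Lambda_q\}$ has diameter at most $1/q$. The closures of these sets meet in a single law $\pi(v)$. On input $v$, let $\Phi'$ draw its output from $\pi(v)$.

Given $F=(f_1,\dots,f_M)$, choose $l_1>\dots>l_M\ge qM$ in $\Lambda_q$, and let $\tilde F$ be the random list with weights $l_j!$. Fix $\tau$, and let $\mathcal T'$ be the set of indices at which a vector $f_j|_\tau$ appears for the first time. For $i<j$ we have $l_j!/l_i!\le1/(qM)$. By Lemma 3.1, keeping only $\mathcal T'$ changes the law of the table by at most $1/q$. The resulting output law is of the form $\pi(v,l')$, where $v$ is the ordered projection and $l'\subset\Lambda_q$. It is within $1/q$ of $\pi(v)$. Take $q\ge2/\eta$. □

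Whether (1.1) holds does not depend on the order or the repetitions in the list. For any requirement of this kind, if $\Phi$ succeeds with a given probability on every listing of a class, then so does $\Phi'$: average over $\tilde F$ and let $\eta\to0$.

## 4. Locating the window from data

For $j\le n/2$, let $\hat f_j$ be the first function in $F$ that minimizes $\mathbb E_{n-j}f$, and put
$$Y_j=\max\Big\{0,\ \frac1j\sum_{i>n-j}\hat f_j(X_i)\Big\}.$$
This hold-out estimate can be read from the ordered projection. By Lemma 2.1, the right value of $j$ is of order $k$. Since $k$ is unknown, we combine all scales, in the spirit of Lepski's method [13].

Fix $K>1$, and set $\kappa=\sqrt K$ and $\Delta_j=(C_1Bx/j)^{1/(2-\beta)}$. The constant $C_1\ge1$ will depend only on $K$ and $\beta$.

> **Algorithm** WINDOW
>
> Start with $\hat s=0$.
>
> For the powers of two $j\in[1,n/2]$, in decreasing order, replace $\hat s$ by the nearest point of
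> $$I_j=[(Y_j-\Delta_j)/\kappa,\ \kappa(Y_j+\Delta_j)].$$
> Output $\hat s$.

**Theorem 4.1.** *For every $K>1$ and $0<\beta\le1$ there is $C=C(K,\beta)$ such that the following holds. For every $(\beta,B)$-Bernstein class and every admissible pair $(r,\varepsilon)$, with probability at least $1-2e^{-x}$, the output of WINDOW satisfies (1.1) with*
$$\Delta=C\Big(\frac{Bx}k\Big)^{1/(2-\beta)}.$$

*Proof.* Put $a=r_{\varepsilon,-}-1/n$ and $b=r_{\varepsilon,+}+1/n$. Let $j_0$ be the largest power of two not exceeding $k/100$. By Lemma 2.1, outside an event of probability $e^{-x}$ we have $\mathbb E\hat f_j\in[a,b]$ for all $j\le j_0$. We claim that, outside a further event of probability $e^{-x}$,
$$a/\kappa-\Delta_j\le Y_j\le\kappa b+\Delta_j\quad\text{for all powers of two }j\le j_0.\tag{4.1}$$

Let $\delta=1-1/\kappa$ and $u_j(s)=js^{2-\beta}/B$. Fix $f\in F$ with $\mathbb Ef\le s$, and let $t=\delta s+\Delta_j$. We bound $p=\Pr(|\mathbb E_jf-\mathbb Ef|>t)$, and may assume $t\le2$. Then $2Bs^\beta+4t/3\le5Bt^\beta/\delta$, and $t^{2-\beta}\ge\delta^2s^{2-\beta}+C_1Bx/j$. Bernstein's inequality gives
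$$p\le2\exp\big(-\delta C_1x/5-\delta^3u_j(s)/5\big).$$
Chebyshev's inequality gives $p\le Bs^\beta/(j\Delta_j^2)\le u_j(s)^{\beta/(2-\beta)}$. Taking a geometric mean, and using $p\le1$,
$$p\le2e^{-\delta C_1x/10}\varphi(u_j(s)),\qquad\varphi(u)=\min\{1,u\}^{\beta/4}e^{-\delta^3u/10}.\tag{4.2}$$
The function $\varphi$ decreases on $[1,\infty)$, and $\sum_{i\in\mathbb Z}\varphi(2^iu)$ is bounded uniformly in $u$.

Now condition on $X_1,\dots,X_{n-j}$, and suppose that $\mathbb E\hat f_j\in[a,b]$. The upper inequality in (4.1) fails with probability at most the bound (4.2) for $s=b$. The lower one can fail only if $a>\Delta_j$, in which case $u_j(a)\ge1$. Apply (4.2) with $s=\mathbb E\hat f_j$, and note that $\varphi(u_j(s))\le\varphi(u_j(a))$. Summing over $j$ and choosing $C_1$ large proves the claim.

Under (4.1), every $I_j$ with $j\le j_0$ meets $[a,b]$. Both $[a,b]$ and $I_{j_0}$ lie in
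$$J=[a/K-2\Delta_{j_0},\ Kb+2\kappa\Delta_{j_0}].$$
After step $j_0$, the current value belongs to $J$. It stays there, because the nearest point map onto an interval that meets $J$ sends $J$ into itself. The theorem follows from $j_0\ge k/200$ and $1/n\le k^{-1/(2-\beta)}$. □

**Remark 4.2.** If the minimizers $\hat f_j$ are unique, WINDOW needs only the unordered projection. Ties are therefore essential to the example in [5, Sect. 5].

## 5. The limitations of every estimator

We begin with an outline. The class contains, for each set $S$ of at most $d\approx rn$ points, functions that are close to $-1$ on $S$. An approximate minimizer has to memorize nearly all of the relevant part of the sample in this way. Outside $S$, the function is governed by a hidden random hypergraph with edges of size $D+1\approx r/\varepsilon$. A point $y$ receives a signal if it forms an edge with $D$ points of $S$.

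If the signal has total mass $\Delta$, a fresh sample would meet it about $n\Delta$ times. In the original sample, however, each edge accounts for $D+1$ of these incidences at once. Only about $n\Delta/D\approx k\Delta$ independent edges are visible.

The estimator could also inspect functions whose set $S$ is not contained in the sample. We hide these by Lemma 3.1, behind many copies of functions with smaller sets.

**Theorem 5.1.** *Let $0<\beta\le1$, $0<r\le1$, $\sqrt{r/n}\le\varepsilon\le r/18$ and $k=n\varepsilon/r$. Suppose that $\gamma\ge4/n$, $\Delta>0$ and $\max\{\gamma^\beta,\Delta\}\le r/16$. There is an integer $M$, with $\log M\le Cn^2\log n$ for an absolute constant $C$, for which the following holds.*

*Let $F$ consist of $0$ and the coordinate functions on $[-1,1]^M$. There are two random probability measures $\mu_0,\mu_1$ on this cube such that:*

1. *Under every realization of either measure, $F$ is $(\beta,4)$-Bernstein and $\bar r_n\le r$.*
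2. *Under every realization of $\mu_0$, $r_{\varepsilon,+}\le2\gamma$. Under every realization of $\mu_1$,*
$$\Delta/16\le r_{\varepsilon,-}\le r_{\varepsilon,+}\le2\gamma+\Delta.$$
3. *Let $\mathbb P_\theta$ be the law of a sample obtained by drawing $\mu_\theta$ and then $n$ independent points from it. Then*
$$d_{\mathrm{TV}}(\mathbb P_0,\mathbb P_1)\le9\sqrt{\frac{k\Delta^2}{\gamma^\beta+\Delta}}+\frac4n.$$

*Proof.* The assumptions give $rn\ge324$. Set
$$d=\lfloor rn\rfloor,\quad\rho=d/n,\quad D=\Big\lfloor\frac\rho{9\varepsilon}\Big\rfloor,\quad Q=\binom dD,\quad N=n^7.$$
Then $r/2\le\rho\le r$ and $1\le D\le\sqrt d$. In particular,
$$Q\ge\frac{d^D}{D!}\Big(1-\frac{D(D-1)}{2d}\Big)\ge\frac{d^D}{2\,D!}.\tag{5.1}$$
We first work on $\{0\}\cup[N]$, where $[N]=\{1,\dots,N\}$. The point $0$ has mass $1-\rho$ and every other point has mass $\rho/N$.

*Step 1: the functions.* Put $p=\gamma^\beta/(\rho Q)$ and $q=\Delta/(\rho Q)$, so that $pQ,qQ\le1/8$. In model $\theta\in\{0,1\}$, give the $(D+1)$-subsets $E$ of $[N]$ independent marks $\omega_E\in\{-1,0,1\}$ with
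$$\Pr(\omega_E=-1)=p,\qquad\Pr(\omega_E=1)=p+\theta q.$$
For $S\subset[N]$ with $|S|\le d$ and $y\in[N]\setminus S$, let
$$\phi_S(y)=\operatorname{sign}\sum_{T\subset S,\ |T|=D}\omega_{T\cup\{y\}},$$
where $\operatorname{sign}0=0$.

Let $\mathcal T$ be the set of pairs $t=(S,w)$, where $|S|\le d$ and $w$ is a $\{-1,0,1\}$-valued function defined on at most $n$ points of $[N]$. Define $f_t=\gamma+g_t/2$, where
$$g_t(y)=\begin{cases}0,&y=0,\\-2,&y\in S,\\w(y),&y\in\operatorname{dom}(w)\setminus S,\\\phi_S(y),&\text{otherwise.}\end{cases}$$
Since $\gamma\le r/16$, these functions take values in $[-1,1]$.

*Step 2: their moments.* For fixed $S$ of size $j$, the variables $\phi_S(y)$ are independent and identically distributed, because they involve disjoint sets of marks. Let $e_j$ be their mean. In model $0$, $e_j=0$ by symmetry.

Model $1$ can be coupled to model $0$ by changing each mark from $0$ to $1$ on an event of probability $q$. This cannot decrease $\phi_S(y)$, and increases it by at most $2$. The increase is $1$ if exactly one of the relevant marks is changed and all the others are zero. As $(1-2p-q)^Q\ge1/2$, in model $1$ we obtain
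$$\tfrac12\tbinom jDq\le e_j\le2\tbinom jDq.\tag{5.2}$$
In both models, the second moment of $\phi_S(y)$ is at most $\binom jD(2p+\theta q)\le2\gamma^\beta/\rho+2e_j$.

Call the marks *regular* if, for every $S$, the sums of $\phi_S(y)$ and of $\phi_S(y)^2$ over $y\in[N]\setminus S$ are within $N/(2n^2)$ of their means. By Hoeffding's inequality, this fails with probability at most $4(N+1)^ne^{-n^3/8}\le1/n$.

The at most $2n$ points of $S\cup\operatorname{dom}(w)$ alter these centered sums by at most $8n$. Hence, for regular marks and $|S|=j$,
$$|\mathbb Eg_t-\rho e_j|\le n^{-2},\qquad\mathbb Eg_t^2\le2\gamma^\beta+2\rho e_j+n^{-2}.\tag{5.3}$$
It follows that
$$\tfrac12(\gamma+\rho e_j)\le\mathbb Ef_t\le2\gamma+\theta\Delta\tag{5.4}$$
and
$$\mathbb Ef_t^2\le2\gamma^2+\tfrac12\mathbb Eg_t^2\le\gamma+\gamma^\beta+\rho e_j\le4(\mathbb Ef_t)^\beta.$$
Thus $\{0\}\cup\{f_t\}$ is $(\beta,4)$-Bernstein. By (5.4), both $r_{\varepsilon,+}$ and $r_n'^*$ are at most $2\gamma+\theta\Delta\le r$. Also $-f_t\le\mathbf 1_{[N]}$, so $h_n\le\rho\le r$.

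*Step 3: the lower end of the window.* Fix regular marks in model $1$. Let $Z$ be the number of observations in $[N]$, and let $A\subset[N]$ be the set of their values. Then
$$\mathbb EZ=d,\qquad\mathbb E|Z-d|\le\sqrt d,\qquad\mathbb E(Z-|A|)\le n^2/N\le1.$$
For $t=(S,w)$,
$$-\mathbb E_nf_t\le-\gamma+\frac{Z+\#\{i:X_i\in S\}}{2n},\tag{5.5}$$
with equality if $w=-1$ on $A$.

One can choose $|S|=d$ with $|S\cap A|=\min\{d,|A|\}$. By (5.3) and (5.4), the expectations of all functions with $|S|=d$ are at least $2/n$ and differ by at most $n^{-2}$. These functions can therefore be rescaled into a single shell, each moving by at most $1/(2n)$. Hence
$$h_n\ge\rho-\gamma-\frac{\sqrt d+2}{2n}.\tag{5.6}$$

Now let $\alpha f_t$, $0\le\alpha\le1$, have expectation at most $\Delta/16$. We claim that
$$-\mathbb E_n(\alpha f_t)\le U:=-\gamma+\frac1{2n}\Big(Z+d-\frac d{2D}+Z-|A|\Big).$$
Since $\gamma\le\rho/4$, we have $U\ge Z/(2n)$, which settles the case $\alpha\le1/2$. If $\alpha>1/2$, then $\mathbb Ef_t<\Delta/8$. For $j=|S|$, (5.2) and (5.4) give $\binom jD<Q/2$. On the other hand, a union bound gives $\binom jD/Q\ge1-(d-j)D/d$. Thus $j<d-d/(2D)$, and the claim follows from (5.5).

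Finally, $\mathbb EU\le\rho-\gamma-9\varepsilon/4+1/(2n)$. Comparing with (5.6) and using $(\sqrt d+3)/(2n)\le\varepsilon$, we get $\mathbb EU<h_n-\varepsilon$. This proves $r_{\varepsilon,-}\ge\Delta/16$.

*Step 4: the measures.* Put $L=n|\mathcal T|$ and $M=|\mathcal T|L^d$. Since $|\mathcal T|\le(N+1)^n(3N+1)^n$, we have $\log M\le Cn^2\log n$.

Draw the marks of model $\theta$, conditioned to be regular. Independently form the random list of the functions $f_{(S,w)}$ with weights $L^{d-|S|}$. Append zero functions to obtain a list $\tilde f_1,\dots,\tilde f_M$, and let $\mu_\theta$ be the distribution of $(\tilde f_1(X),\dots,\tilde f_M(X))$. Every $f_t$ occurs in the list, so Steps 2 and 3 prove (1) and (2).

*Step 5: indistinguishability.* Dropping the conditioning on regularity changes each $\mathbb P_\theta$ by at most $1/n$. Fix the marks and the underlying sample in $\{0\}\cup[N]$, and let
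$$\mathcal T'=\{(S,w)\in\mathcal T:S\subset A\}.$$
If $t=(S,w)\notin\mathcal T'$, let $w'$ be the restriction of $g_t$ to $A\setminus S$, and put $t'=(S\cap A,w')$. Then $t'\in\mathcal T'$, the functions $f_t$ and $f_{t'}$ agree on the sample, and the weight of $t'$ is at least $L$ times that of $t$. By Lemma 3.1, keeping only $\mathcal T'$ changes the law of the observed table by at most $1/n$.

For $t\in\mathcal T'$, the values of $f_t$ on the sample involve only marks of subsets of $A$. The reduced table is therefore generated from the underlying sample and these marks by the same random mechanism in both models.

Write $H^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. This quantity is subadditive over products, and $d_{\mathrm{TV}}\le H$. For the two laws of a single mark,
$$H^2\le\frac{q^2}{p+q}+\frac{q^2}{1-2p}\le\frac{2\Delta^2}{\rho Q(\gamma^\beta+\Delta)}.$$
By (5.1), the expected number of marks involved is
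$$\mathbb E\binom{|A|}{D+1}\le\binom n{D+1}\rho^{D+1}\le\frac{2dQ}{D+1}\le18n\varepsilon Q.$$
The product of these two bounds is at most $72k\Delta^2/(\gamma^\beta+\Delta)$. Averaging over the sample by Jensen's inequality, and adding the four errors of size $1/n$, proves (3). □

Fix $K>1$, $0<\beta\le1$ and $B\ge4$. Let $\Delta_n^*(r,\varepsilon)$ be the infimum of the errors $\Delta$ for which some estimator satisfies (1.1) with probability at least $3/4$, for every finite $(\beta,B)$-Bernstein class with $\bar r_n\le r$. The estimator may be randomized and may know everything except $\mu$.

**Corollary 5.2.** *There are $c,C>0$, depending only on $K,\beta,B$, such that the following holds. If (2.1) holds with $x=3$, $\varepsilon\le cr$ and $r\ge k^{-\beta/(2-\beta)}$, then*
$$c\Big(\frac r{n\varepsilon}\Big)^{1/(2-\beta)}\le\Delta_n^*(r,\varepsilon)\le C\Big(\frac r{n\varepsilon}\Big)^{1/(2-\beta)}.$$
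*The condition $r\ge k^{-\beta/(2-\beta)}$ is automatic if $\beta=1$ or $r=1$.*

*Proof.* The upper bound is Theorem 4.1, and the last assertion follows from (2.2).

For the lower bound, apply Theorem 5.1 with $\Delta=c_1k^{-1/(2-\beta)}$ and $\gamma=\Delta/(64K^2)$. If $c_1$ is small, then $\max\{\gamma^\beta,\Delta\}\le\Delta^\beta\le c_1^\beta r\le r/16$. If $\varepsilon/r\le c_1/(256K^2)$, then $\gamma\ge4/n$. The total variation distance is at most $72K\sqrt{c_1}+4/n$, which is less than $1/2$ for small $c_1$.

In model $0$ we have $Kr_{\varepsilon,+}\le\Delta/(32K)$, and in model $1$ we have $r_{\varepsilon,-}/K\ge\Delta/(16K)$. An estimator with error less than $\Delta/(64K)$ would thus identify each model with probability at least $3/4$. This would force the total variation distance to be at least $1/2$. □

**Remark 5.3.** Take $\beta=r=1$, $B=4$, $x=\log n$, and the smallest $\varepsilon$ allowed by (2.1). For fixed $0<\delta<1$ and large $n$, choose $\gamma=4/n$ and $\Delta=\delta^2/(81k)$. The two sample laws are within $\delta+4/n$. In model $0$, every function has expectation at most $8/n$. In model $1$, by Lemma 2.1, with probability at least $1-1/n$ every $\varepsilon/2$-approximate minimizer has expectation of order $\delta^2/\sqrt{n\log n}$.

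**Remark 5.4.** These examples are excess loss classes for the squared loss: use the response $0$, the predictors $\sqrt{1+f}$, and the best predictor $1$. We do not determine $\Delta_n^*$ when $\beta<1$ and $r<k^{-\beta/(2-\beta)}$.

## 6. A smaller error for binary losses

Suppose that $f=\ell_g-\ell_{g^*}$ for a loss with values in $\{0,1\}$. Then $F$ takes values in $\{-1,0\}$ on $\Omega_-=\{\ell_{g^*}=1\}$, and in $\{0,1\}$ on its complement $\Omega_+$. Call a class with such a partition *binary*.

Unordered projections remain insufficient for binary classes, by a variant of the example in [5]. Let $\Omega_+$ and $\Omega_-$ have $2n^2$ points each, with the uniform measure on their union. Consider $0$ together with all functions $\mathbf 1_A-\mathbf 1_S$, where $A\subset\Omega_+$, $|A|=q$, $S\subset\Omega_-$ and $|S|\le n$. The choices $q=2n$ and $q=n^2$ give $(1,3)$-Bernstein classes with the same projections on every $n$ points. In the first, $r_{\varepsilon,+}=1/n$. In the second, $\psi_n(s)\le4s$ and $h_n\ge2/5$ for $n\ge5$, so $r_{1/5,-}\ge1/20$.

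With an ordering, on the other hand, binary classes escape the lower bound of Section 5.

**Theorem 6.1.** *There is an absolute constant $c>0$ for which the following holds. Given $B$, $x$ and $\varepsilon$, there is a randomized estimator $\tilde s$, using only the ordered projection, such that for every binary $(1,B)$-Bernstein class for which some pair $(r,\varepsilon)$ is admissible, with probability at least $1-40e^{-x}$,*
$$c\,r_{\varepsilon,-}-\frac{4x}n\le\tilde s\le4B\,r_{\varepsilon,+}+\frac xn.$$

The idea is to select the first function that is good enough, instead of the best one. Its positive part is then hardly overfitted, and can be evaluated on the observations used to select it.

*Proof.* Draw a Poisson variable $m$ with mean $\lambda=n-3\sqrt{nx}\ge n/2$. By (2.2) and the Poisson tail bound, $n-k/100\le m\le n$ with probability at least $1-e^{-x}$. If $m>n$, output $0$. For the analysis, extend the sample to an infinite sequence, so that $X_1,\dots,X_m$ form a Poisson process.

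Let $N^\pm(f)=\#\{i\le m:f(X_i)=\pm1\}$, and put
$$u=\lfloor n\varepsilon/8\rfloor,\qquad W=\max_{f\in F}(N^-(f)-N^+(f)),\qquad\hat t=u\lfloor W/u\rfloor.$$
Say that $f$ *qualifies* if $N^-(f)\ge\hat t$ and $N^+(f)\le u$. Let $Y$ be the value of $N^+$ at the first qualifying function, or $u$ if there is none.

Put $a=r_{\varepsilon,-}-1/n$ and $b=r_{\varepsilon,+}+1/n$. For a fixed number $t$, let $G_t=(g_1,g_2,\dots)$ be the sublist of functions with $\mathbb Ef\in[a,b]$ and $N^-(f)\ge t$. Let $Y_{(t)}$ be the first of the values $N^+(g_j)$ that does not exceed $u$, or $u$ if there is none.

Suppose that $m$ is in the stated range and that the event of Lemma 2.1 holds. A qualifying function minimizes $\mathbb E_m$ up to $2u/m\le\varepsilon/2$, so its expectation lies in $[a,b]$. Hence $Y=Y_{(\hat t)}$. The list $G_{\hat t}$ is nonempty, since it contains every minimizer of $\mathbb E_m$. Moreover,
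$$|W-nh_n|\le n\varepsilon/4+kr/100\le8u,$$
so $\hat t$ belongs to a deterministic set of at most $17$ numbers.

Fix one such number $t$, and condition only on the Poisson process in $\Omega_-$. This determines $G_t$ and leaves the law of the process in $\Omega_+$ unchanged. Each $N_j=N^+(g_j)$ is Poisson with mean between $\lambda a$ and $nBb$, because $\mathbb Eg_j\le\mu(g_j=1)\le\mathbb Eg_j^2$.

If $G_t$ is nonempty, then $Y_{(t)}\le N_1$. By Chernoff's bound, $N_1\le2nBb+x$ except with probability $e^{-x}$.

For the lower bound, let $E_j$ be the event that $N_i>u$ for all $i<j$. The probability $\pi_j(l)=\Pr(E_j\mid N_j=l)$ is non-decreasing in $l$. Indeed, given $N_j=l$, the process consists of $l$ independent points in $\{g_j=1\}$ and an independent process outside this set, and adding a point cannot decrease any count.

Put $z=\lfloor\min\{u,\lambda a/2\}\rfloor$ and $v=\lceil2x\rceil$. For $1\le l\le z$ we have $\Pr(N_j=l-1)\le\frac12\Pr(N_j=l)$. Therefore
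$$\begin{aligned}\Pr(Y_{(t)}\le z-v)&=\sum_j\sum_{0\le l\le z-v}\Pr(N_j=l)\,\pi_j(l)\\&\le2^{-v}\sum_j\sum_{0\le l\le z-v}\Pr(N_j=l+v)\,\pi_j(l+v)\\&\le2^{-v}\sum_j\Pr(E_j,\ N_j\le u)\le e^{-x},\end{aligned}$$
since the events in the last sum are disjoint.

A union bound now shows that, with probability at least $1-36e^{-x}$,
$$\min\Big\{\frac\varepsilon{16},\frac{r_{\varepsilon,-}}4\Big\}-\frac{4x}n\le\frac Yn\le4Br_{\varepsilon,+}+\frac xn.\tag{6.1}$$
Here we used $b\le2r_{\varepsilon,+}$.

It remains to cover windows that lie far above $\varepsilon$. Let $\hat s$ be the output of WINDOW with $K=2$. By (2.1), $Bx/k\le\varepsilon$, so its error in Theorem 4.1 is at most $C_2\varepsilon$ for an absolute constant $C_2\ge1$. Set
$$\tilde s=\max\{Y/n,\ \hat s-C_2\varepsilon\}.$$
With probability at least $1-2e^{-x}$, the second term is at most $2r_{\varepsilon,+}$, and is at least $r_{\varepsilon,-}/4$ if $r_{\varepsilon,-}\ge8C_2\varepsilon$. If $r_{\varepsilon,-}<8C_2\varepsilon$, use the lower bound in (6.1). The theorem follows with $c=1/(128C_2)$. □

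## A. Additional material

We used the following form of Talagrand's inequality. It follows from the bounds of Bousquet [7] and of Klein and Rio [12].

**Theorem A.1.** *There is an absolute constant $C$ such that the following holds. Let $G$ be a countable class of functions bounded by $1$ in absolute value, with variances at most $\sigma^2$, and let $Z=\sup_{g\in G}(\mathbb Eg-\mathbb E_mg)$. For every $t>0$, with probability at least $1-2e^{-t}$,*
$$|Z-\mathbb EZ|\le C\left(\sqrt{\frac{(\sigma^2+\mathbb EZ)t}m}+\frac tm\right).$$

It applies to the shells $F_s$, since their suprema can be taken over countable subsets. Section 3 uses the infinite form of Ramsey's theorem [17].

**Theorem A.2.** *If the $p$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $p$-element subsets of the same color.*
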